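\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{repprop}{Proposition \ref{prop:convex}}
\newtheorem*{repthm}{Theorem \ref{thm:main}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}

\title{Is cross-validation loss convex in disguise?\\
A short proof of quasiconvexity in ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty in ridge regression is often tuned by minimizing the leave-one-out cross-validation loss. When can a local search be trusted with this task? Stephenson, Frangella, Udell, and Broderick proved that, under regularity assumptions, the loss is quasiconvex when the sample is large and the covariate spectrum is close to uniform. We give a much shorter proof of their theorem. Written as a function of one shrinkage factor, the loss is in fact convex, and the product rule and the Cauchy--Schwarz inequality are enough to show it. The argument treats uniform and non-uniform spectra together and gives an explicit neighborhood of admissible spectra, independent of the sample size.
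\end{abstract}

\section{Introduction}

Ridge regression \citep{hoerl} is a routine tool of data analysis, and every use of it calls for a choice of penalty $\lambda$. A common choice is the minimizer of the leave-one-out cross-validation (LOOCV) loss $\cL$ \citep{allen,stone}. There is good statistical support for this choice \citep{patil}. But can we find the minimizer? \citet{stephenson} showed that $\cL$ is essentially never convex in $\lambda$ and can have several local minima on real data. Partly for this reason, \citet{tew} replace LOOCV by a Bayesian criterion that is unimodal in large samples. More recently, \citet{timmermans} tune $\lambda$ by a fixed-point iteration for the expected error. Those guarantees concern objectives other than $\cL$.

For $\cL$ itself, the main theorem of \citet{stephenson} guarantees quasiconvexity when the singular values of the covariate matrix are nearly equal. Theirs is the only proof we know. It starts with exactly equal singular values and writes both $\cL'$ and $\cL''$, up to positive factors, as perturbed quadratics in $\lambda$. It then compares the roots of the two quadratics and bounds how far the perturbations can move each root. These steps take four lemmas and a proposition. A final continuity argument supplies an unspecified neighborhood of spectra.

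Below we show that none of these steps is needed in the variable
\[
  t=\frac{\lambda}{s_{\max}^2+\lambda},
\]
where $s_{\max}$ is the largest singular value. Our first contribution is a finite-sample inequality under which $\cL$ is \emph{convex} in $t$ (Proposition~\ref{prop:convex}). Our second is to deduce the theorem of \citet{stephenson} in a few lines, with the neighborhood $[0.9,1.1]^D$ (Theorem~\ref{thm:main}). The entire proof is Appendix~\ref{app:main}, and it relies on no outside result. As a supplement, we show that the spread of singular values allowed by our argument cannot be increased (Proposition~\ref{prop:sharp}).

Our tools are classical. Like \citet{stephenson}, we start from the closed form of the LOOCV loss \citep{allen,golub}. Shrinkage factors are standard coordinates for ridge estimators, and the mean squared error is quadratic in them \citep{hoerl,obenchain}. \citet{pelckmans} and \citet{tran} obtain convex \emph{relaxations} of validation problems by letting such coordinates range over a polytope. What we add is that a single factor, suitably chosen, makes the exact LOOCV loss convex.

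\section{Setup and notation}
\label{sec:setup}

The data are a matrix $X\in\R^{N\times D}$ of rank $D<N$, with rows $x_n$, and a vector $Y\in\R^N$, with entries $y_n$. All norms are Euclidean. For $\lambda>0$, let $\hat\theta(\lambda)$ minimize $\|X\theta-Y\|^2+\lambda\|\theta\|^2$, and let $\hat\theta^{\setminus n}(\lambda)$ be the minimizer after deleting observation $n$. The LOOCV loss is
\[
  \cL(\lambda):=\sum_{n=1}^N\big(y_n-x_n^T\hat\theta^{\setminus n}(\lambda)\big)^2 .
\]
It is \emph{quasiconvex} if every sublevel set $\{\lambda:\cL(\lambda)\le c\}$ is an interval. Writing the penalty with $\lambda/2$ in place of $\lambda$ has no effect on this property.

Let $X=U\diag(S)V^T$ be the singular value decomposition, with spectrum $S=(s_1,\dots,s_D)$. The matrix $U\in\R^{N\times D}$ has rows $u_n$ and orthonormal columns $U_{\cdot d}$. Let $\hat\theta$ be the least-squares estimate, and let $\hat E:=Y-X\hat\theta$ have entries $\hat\varepsilon_n$. We set
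\[
  z:=U^TY,\qquad h:=\max_n\|u_n\|^2,\qquad \kappa:=s_{\max}^2/s_{\min}^2 .
\]
So $h$ is the largest leverage and $\kappa$ is the condition number of $X^TX$. Since $X\hat\theta=Uz$ and $U^T\hat E=0$, we have $\|z\|=\|X\hat\theta\|$ and $\|Y\|^2=\|z\|^2+\|\hat E\|^2$. We do not require the data to be centered or standardized.

\section{When is $\cL$ convex in the shrinkage factor?}

Ridge regression removes a fraction $w_d:=\lambda/(s_d^2+\lambda)$ of the least-squares fit along $U_{\cdot d}$. Our variable $t$ is the smallest of these fractions. In this variable the loss is
\[
  F(t):=\cL\big(s_{\max}^2\,t/(1-t)\big),\qquad 0<t<1 .
\]

\begin{prop}\label{prop:convex}
Suppose that
\begin{equation}\label{eq:criterion}
  30\,h\,\|Y\|<(3-2\kappa)\,\|z\| .
\end{equation}
Then $F''>0$ on $(0,1)$, and consequently $\cL$ is quasiconvex.
\end{prop}

\begin{proof}[Proof sketch]
The loss is a weighted sum $F=\sum_n g_nr_n^2$ of squared training residuals, with weights $g_n=1+O(h)$. Without the weights it would be $\|\hat E\|^2+\sum_d z_d^2w_d^2$, whose second derivative in $t$ is at least a constant times $(3-2\kappa)\|z\|^2$. The weights are convex in $t$, so the terms they add to $F''$ are either nonnegative or $O(h\|Y\|\|z\|)$. Appendix~\ref{app:main} has the complete argument.
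\end{proof}

Why use the \emph{largest} singular value to define $t$? One term of $F''$ is $\sum_n g_n''r_n^2$, and the obvious bound on it, of order $h\|Y\|^2$, is too large to be useful. Our choice makes every $w_d$ concave in $t$ and hence every $g_n$ convex. So this term has the right sign, and we never have to estimate it.

\section{Quasiconvexity of $\cL$ for spectra close to uniform}

We now consider a sequence of regression problems with $N\to\infty$ and recall the four assumptions of \citet{stephenson}. The first two limit the size of the residuals and of the estimate.

\begin{assumption}\label{a:resid}
$\|\hat E\|^2=O(N)$.
\end{assumption}

\begin{assumption}\label{a:theta}
$\|\hat\theta\|=O(1)$.
\end{assumption}

The third keeps any one observation from having much leverage.

\begin{assumption}\label{a:lev}
$h=O(N^{-p})$ for some $p>1/2$.
\end{assumption}

The fourth compares the signal with a leverage-weighted measure of the noise.

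\begin{assumption}\label{a:signal}
The quantity $\|\hat\theta\|^2-\sum_{n}\|u_n\|^2\big(\langle u_n,\hat\theta\rangle^2+2\hat\varepsilon_n^2\big)$ lies between two positive constants.
\end{assumption}

We can now state their theorem. The original asserts that, for large $N$, some neighborhood $\Delta$ of the all-ones vector $\mathbf 1\in\R^D$ works. Our version names one.

\begin{thm}\label{thm:main}
Let $\Delta:=[0.9,1.1]^D$. Under Assumptions~\ref{a:resid}--\ref{a:signal}, there is an $N_0$ such that $\cL$ is quasiconvex whenever $N\ge N_0$ and $S\in\Delta$.
\end{thm}

\begin{proof}[Proof sketch]
On $\Delta$ we have $3-2\kappa\ge1/81$, while the assumptions give $h\|Y\|/\|z\|\to0$. So Proposition~\ref{prop:convex} applies. The details are at the end of Appendix~\ref{app:main}.
\end{proof}

\begin{rem}
The quantities $h$, $\|Y\|$, and $\|z\|$ depend only on $U$ and $Y$, so the spectrum enters \eqref{eq:criterion} only through $\kappa$. One may therefore also check the assumptions at $S=\mathbf 1$ and then let $S$ range over $\Delta$, or over any positive multiple of $\Delta$, with $U$ and $Y$ held fixed.
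\end{rem}

\citet{stephenson} apply their theorem to well-specified models with i.i.d.\ sub-Gaussian covariates and small noise. Working directly from \eqref{eq:criterion}, we need only second moments, and the noise may have any size.

\begin{cor}\label{cor:random}
Fix $D$, and let the pairs $(x_n,y_n)$ be i.i.d.\ with finite second moments. Suppose that $\Sigma:=\mathbb E[x_1x_1^T]$ is invertible with condition number below $3/2$, and that $b:=\mathbb E[y_1x_1]\neq0$. Then, almost surely, $\cL$ is quasiconvex for all large $N$.
\end{cor}

\begin{proof}[Proof sketch]
The law of large numbers verifies \eqref{eq:criterion}, as we check in Appendix~\ref{app:random}.
\end{proof}

\section{Applying Theorem~\ref{thm:main}}

Because the proof is explicit, we can read off what it requires of the data.

\textbf{Which assumptions do the work?}
Assumption~\ref{a:theta} is never used, and Assumption~\ref{a:signal} serves only to keep $\|\hat\theta\|$ away from zero. Assumptions~\ref{a:resid} and~\ref{a:lev} matter only through $h\to0$ and $h\|\hat E\|\to0$, which explains the exponent $1/2$. The dimension $D$ may grow with $N$.

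\textbf{How far from uniform may the spectrum be?}
The proof uses just two properties of $\Delta$: that $s_{\min}$ is bounded away from zero, and that $\kappa$ is at most a constant below $3/2$. The threshold $3/2$ cannot be raised, as we show in Appendix~\ref{app:sharp}.

\begin{prop}\label{prop:sharp}
For every $\kappa>3/2$, there is a sequence of problems with $D=2$ and $S=(1,\kappa^{-1/2})$ that satisfies Assumptions~\ref{a:resid}--\ref{a:signal} and along which $\cL$ is eventually not quasiconvex.
\end{prop}

\section{Discussion}

Under the hypotheses of \citet{stephenson}, the LOOCV loss is quasiconvex because it is a convex function of an increasing function of $\lambda$. Since $F''>0$, any stationary point of $\cL$ is moreover its unique global minimizer. Two questions remain open to us.

\textbf{Small samples.}
We have not optimized the constant in \eqref{eq:criterion}. As $h\ge D/N$, the inequality requires $N>30D$, whereas the simulations of \citet{stephenson} find quasiconvexity at much smaller $N$. What is the best constant?

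\textbf{Wider spectra.}
When $\kappa>3/2$, our variable need not make the loss convex. Can one still bound the number of local minima in terms of $\kappa$ when the leverages are small?

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For completeness, we first derive the classical closed form of the loss.

\begin{lm}\label{lm:loo}
With $w_d=\lambda/(s_d^2+\lambda)$, we have $\cL=\sum_n r_n^2/(1-Q_n)^2$, where
\[
  r:=\hat E+\sum_{d=1}^D w_dz_dU_{\cdot d},\qquad
  Q_n:=\sum_{d=1}^D u_{nd}^2(1-w_d).
\]
\end{lm}

\begin{proof}
Let $A:=X^TX+\lambda I$. Since $XA^{-1}X^T=U\diag(1-w_d)U^T$, we have $r=Y-X\hat\theta(\lambda)$ and $Q_n=x_n^TA^{-1}x_n<1$. Let $\ell_n:=y_n-x_n^T\hat\theta^{\setminus n}(\lambda)$. Subtracting the normal equations of the two fits gives $A\big(\hat\theta(\lambda)-\hat\theta^{\setminus n}(\lambda)\big)=\ell_nx_n$. Multiplying by $x_n^TA^{-1}$ gives $\ell_n-r_n=Q_n\ell_n$, so $\ell_n=r_n/(1-Q_n)$.
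\end{proof}

\begin{repprop}
If $30h\|Y\|<(3-2\kappa)\|z\|$, then $F''>0$ on $(0,1)$, and consequently $\cL$ is quasiconvex.
\end{repprop}

\begin{proof}
Since $\kappa\ge1$ and $\|z\|\le\|Y\|$, the hypothesis forces $z\ne0$, $\kappa<3/2$, and $h<1/30$. Primes denote derivatives in $t$. With $k_d:=s_{\max}^2/s_d^2\in[1,\kappa]$,
\begin{equation}\label{eq:w}
  w_d=\frac{k_dt}{1+(k_d-1)t},\qquad
  w_d'=\frac{k_d}{(1+(k_d-1)t)^2},\qquad
  w_d''=\frac{-2k_d(k_d-1)}{(1+(k_d-1)t)^3}.
\end{equation}
Hence $w_d\in[0,1]$, $w_d'\in[\frac23,\frac32]$, $w_d''\in[-\frac32,0]$, and
\[
  (w_d')^2+w_dw_d''=\big(1-2(k_d-1)t\big)(w_d')^2\ge\tfrac49(3-2\kappa).
\]
By Lemma~\ref{lm:loo}, $F=\sum_n g_nr_n^2$ with $g_n:=(1-Q_n)^{-2}$.

\begin{enumerate}
\item \textbf{The residuals.} The columns of $U$ are orthonormal and orthogonal to $\hat E$. So $\|r\|\le\|Y\|$, both $\|r'\|$ and $\|r''\|$ are at most $\frac32\|z\|$, and
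\[
  \|r'\|^2+\langle r,r''\rangle
  =\sum_d z_d^2\big((w_d')^2+w_dw_d''\big)
  \ge\tfrac49(3-2\kappa)\|z\|^2 .
\]

\item \textbf{The weights.} Since $\sum_d u_{nd}^2\le h$, we have $0\le Q_n\le h$, $|Q_n'|\le\frac32h$, and $Q_n''\ge0$. On $[0,\frac1{30}]$, the function $q\mapsto(1-q)^{-2}$ is increasing and convex, with slope at most $2(\frac{30}{29})^3<\frac{20}9$. So
\[
  0\le g_n-1\le\tfrac{20}{9}h,\qquad |g_n'|\le\tfrac{10}{3}h,\qquad g_n''\ge0 .
\]

\item \textbf{The product rule.} We use $g_n\ge1$ and $g_n''\ge0$, then Cauchy--Schwarz, then Step 1:
\begin{align*}
  \tfrac12F''
  &=\sum_n\Big[g_n(r_n')^2+g_nr_nr_n''+2g_n'r_nr_n'+\tfrac12g_n''r_n^2\Big]\\
  &\ge\|r'\|^2+\langle r,r''\rangle+\sum_n r_n\big[(g_n-1)r_n''+2g_n'r_n'\big]\\
  &\ge\|r'\|^2+\langle r,r''\rangle-h\|r\|\big(\tfrac{20}9\|r''\|+\tfrac{20}3\|r'\|\big)\\
  &\ge\tfrac49\|z\|\big[(3-2\kappa)\|z\|-30h\|Y\|\big]>0 .
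\end{align*}
\end{enumerate}
Thus the sublevel sets of $F$ are intervals. Since $t$ is increasing in $\lambda$, so are those of $\cL$.
\end{proof}

\begin{repthm}
Let $\Delta:=[0.9,1.1]^D$. Under Assumptions~\ref{a:resid}--\ref{a:signal}, there is an $N_0$ such that $\cL$ is quasiconvex whenever $N\ge N_0$ and $S\in\Delta$.
\end{repthm}

\begin{proof}
The sum subtracted in Assumption~\ref{a:signal} is nonnegative, so $\|\hat\theta\|\ge c$ for a constant $c>0$. For $S\in\Delta$ we have $\|z\|=\|X\hat\theta\|\ge0.9c$ and $3-2\kappa\ge3-2(11/9)^2=1/81$. By Assumptions~\ref{a:resid} and~\ref{a:lev},
\[
  \frac{h\|Y\|}{\|z\|}\le h+\frac{h\|\hat E\|}{0.9c}=O(N^{1/2-p}).
\]
This bound is below $1/(30\cdot81)$ from some $N_0$ on, where $N_0$ depends only on the constants in the assumptions. Proposition~\ref{prop:convex} then applies.
\end{proof}

\section{Proof of Corollary~\ref{cor:random}}
\label{app:random}

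\begin{proof}
By the strong law of large numbers, almost surely $X^TX/N\to\Sigma$, $X^TY/N\to b$, and $\|Y\|^2/N\to\mathbb E[y_1^2]$. On this event $X$ eventually has rank $D$, the quantity $3-2\kappa$ has a positive limit, and
\[
  \frac{\|z\|^2}{\|Y\|^2}=\frac{Y^TX(X^TX)^{-1}X^TY}{\|Y\|^2}\to\frac{b^T\Sigma^{-1}b}{\mathbb E[y_1^2]}>0 .
\]
Convergence of $N^{-1}\sum_{n\le N}\|x_n\|^2$ implies $\|x_N\|^2=o(N)$, and hence $\max_{n\le N}\|x_n\|^2=o(N)$. As $s_{\min}^2/N$ has a positive limit, $h\le\max_n\|x_n\|^2/s_{\min}^2\to0$. So \eqref{eq:criterion} holds for all large $N$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
The formulas in \eqref{eq:w} hold for every spectrum. Here they give $w_1=t$ and $w_2=w:=\kappa t/(1+(\kappa-1)t)$. The function $\psi:=ww'$ satisfies $\psi(1)=1/\kappa<2/3$ and $\psi'(1)=(3-2\kappa)/\kappa^2<0$. Choose $t_0\in(0,1)$ close enough to $1$ that $\psi'(t_0)<0$ and $a:=\psi(t_0)\in(0,2/3)$. Then
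\[
  f(t):=2a(1-t)+w(t)^2
\]
has $f'(t_0)=0$ and $f''(t_0)<0$. So there are points $t_-<t_0<t_+$ in $(0,1)$ with $f(t_0)>\max\{f(t_-),f(t_+)\}$.

Let $N=2M$, where $M\ge12$ is a multiple of $4$. In $\R^M$, take the orthogonal vectors $v=(1,-1,1,-1,\dots)$ and $\tilde v=(1,1,-1,-1,\dots)$. Take any orthogonal $V$, and set
\[
  U_{\cdot1}=\frac{(v,0)}{\sqrt M},\qquad
  U_{\cdot2}=\frac{(0,v)}{\sqrt M},\qquad
  Y=\sqrt a\,(\tilde v,0)+U_{\cdot2}.
\]
Every leverage equals $1/M$, and $z=(0,1)$, $\|\hat E\|^2=aM$, and $\|\hat\theta\|^2=\kappa$. The quantity in Assumption~\ref{a:signal} is $\kappa(1-1/M)-2a$, which lies between $1/24$ and $\kappa$. So all four assumptions hold. By Lemma~\ref{lm:loo}, for each fixed $t$,
\[
  F(t)-aM=aM\Big[\Big(1-\frac{1-t}{M}\Big)^{-2}-1\Big]+w^2\Big(1-\frac{1-w}{M}\Big)^{-2}\longrightarrow f(t)
\]
as $M\to\infty$. Hence $F(t_0)>\max\{F(t_-),F(t_+)\}$ for all large $M$, and $\cL$ is not quasiconvex.
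\end{proof}

\end{document}
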